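# Approximating the Energy of a Local Minimum of a Variational Quantum Algorithm Is NP-Hard, Even Without Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koh, Mundo, Sakos, and Varvitsiotis recently showed that it is NP-hard to approximate the location of a local minimizer in a variational quantum algorithm (VQA). Their result leaves open whether efficient training can match the *energy density* of a local minimum. We prove that, for some constant $\varepsilon>0$, it is NP-hard to find parameters whose energy exceeds that of even the worst local minimum by at most $\varepsilon n$. This holds for one layer of independent rotations on $n$ qubits and a two-local observable of bounded degree and bounded strength. In the hard instances every local minimum is global, and there is no barren plateau. The main technical result is a PCP theorem for sparse box-constrained quadratic programs without spurious local minima. For traceless four-local observables of norm at most one, with no restriction on degree or traps, we also determine the optimal error. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm improves by a constant on the guarantee of random parameters.

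## I. Introduction

Variational quantum algorithms (VQAs) use a classical optimizer to minimize the energy $F(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle$ of a parameterized circuit [1]. Their failures are commonly traced to barren plateaus [2], to an ansatz that cannot express a good state, or to *traps*, meaning local minimizers that are not global [3]. Bittel and Kliesch proved that the global minimum is NP-hard to approximate, using landscapes that can have many poor local minima [4].

Koh, Mundo, Sakos, and Varvitsiotis showed that local training is also hard [5]. Building on work of Ahmadi and Zhang [6], they proved it strongly NP-hard to find a point at $\ell_p$-distance less than $\pi/2$ from a local minimizer. Taking disjoint copies raises this radius to $(\pi/2)n^{(1-\eta)/p}$ for $n$ parameters and any $\eta>0$ [7]. In both constructions the number and strength of the interactions at a qubit grow with the instance.

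These theorems concern location, whereas training is judged by energy. They allow an algorithm that stops far from every local minimizer but attains almost the same energy density as one of them. This benchmark was studied for discrete problems by Klauck [8]. It is easy to meet for an Ising model with bounded degree and bounded integer couplings, where single-spin descent ends after $O(n)$ flips. Can it be met for VQAs, at least when the interactions are bounded and the landscape has no traps?

We prove that it cannot, unless $\mathsf P=\mathsf{NP}$. An extensive error $\varepsilon n$ is unavoidable for one layer of independent single-qubit rotations and two-local observables of bounded degree and strength. The hard instances have no traps and no barren plateau, and the ansatz reaches the ground-state energy density to any prescribed constant accuracy. For four-local observables, without the restrictions on degree and traps, we obtain the sharp error threshold. Hardness and benign landscapes have been found together in other settings [9,10]. For example, Ahmadi and Hall show, under the planted clique conjecture, that finding a critical point can be hard when none is spurious. We know of no earlier result giving a constant relative energy gap for sparse, trap-free instances.

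The main ingredient is a trap-free form of the PCP theorem [11] for quadratic programs. We start from the idea, due to Refs. [6,12], of a homogeneous quadratic whose descent directions at the origin encode solutions of a hard problem. If solutions earn only a small reward, the energy gap is small. If they earn an extensive reward, assignments that violate some clauses can also profit and become traps. We resolve this conflict with two copies of the quadratic and a switch spread over an expander graph. One copy secures the extensive reward while the other is free to move to an exact solution, after which the switch releases the first. Idle units play a related role in the analysis of wide neural networks [13].

To pass to VQA training, we use the trigonometric substitution of Ref. [5]. We replace its shared parameters by ferromagnetically coupled replicas, adapting Konno's bilinear reformulation of concave minimization [14].

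## II. Main result

Throughout, the circuit is

$$U(\theta)=\prod_{j=1}^n e^{-\mathrm i\theta_jX_j/2},\qquad\theta\in\mathbb R^n,$$

and $H$ is given as a sum of Pauli terms with rational coefficients. Thus $F$ can be evaluated efficiently on a classical computer. We say that $\theta$ has *local error* at most $\Delta$ if $F(\theta)\le F(\theta^\star)+\Delta$ for some local minimizer $\theta^\star$.

**Theorem 1.** *There is a constant $\varepsilon>0$ with the following property. For every $\eta>0$, there are an integer $D$ and a polynomial-time map from 3CNF formulas to two-local observables $H$ such that, with $n$ the number of qubits:*

1. *All Pauli coefficients are integer multiples of $1/D$. Each qubit lies in at most $D$ terms, and the absolute values of their coefficients sum to at most $1$.*
2. *Every local minimizer of $F$ is global. For uniformly random angles, every partial derivative of $F$ has variance at least $1/(4D^2)$.*
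3. *$\min F\le\lambda_{\min}(H)+\eta n$.*
4. *$\min F=0$ if the formula is unsatisfiable, and $\min F\le-3\varepsilon n$ if it is satisfiable.*

*Consequently, for observables satisfying 1–3, it is strongly NP-hard to find parameters with local error at most $\varepsilon n$, or to estimate the energy of a local minimizer within $\varepsilon n$.*

Our second theorem gives a sharp constant for a larger class of observables. If $H$ is traceless and $\|H\|\le1$, random angles have mean energy zero. The method of conditional expectations finds $\theta\in\{0,\pi\}^n$ with $F(\theta)\le0$, so local error $1$ is achievable in polynomial time.

**Theorem 2.** *For every $\eta\in(0,1/3)$, given a traceless four-local observable with $\|H\|\le1$, it is strongly NP-hard to distinguish the following cases:*

1. *Every local minimizer of $F$ has energy at most $-1+\eta$.*
2. *Every quantum state has energy at least $-\eta$.*

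*Consequently, achieving any constant local error smaller than $1$ is strongly NP-hard for these observables.*

Theorem 1 rests on the following statement about quadratic programs.

**Proposition 3.** *There are a constant $C$ and a polynomial-time map taking a 3CNF formula to a quadratic polynomial $q$ on $[0,1]^d$ and a set $R$ of at least $d/12$ coordinates, with the following properties. The coefficients of $q$ are integers of magnitude at most $C$, each variable occurs in at most $C$ monomials, and every local minimizer is global. Moreover:*

1. *If the formula is unsatisfiable, then $\min q=0$ and every minimizer equals $0$ on $R$.*
2. *If the formula is satisfiable, then $\min q\le-d/12$ and every minimizer equals $1$ on $R$.*

We first describe the building block. Let $\varphi$ be a CNF formula with clauses $1,\dots,m$, each containing between one and three literals. Add a clause $0$ consisting of one fresh variable, and put $N=m+1$. Write $a_+=\max(a,0)$, applied entrywise to vectors.

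Fix a multigraph on $\{0,\dots,m\}$, of degree bounded by an absolute constant, such that

$$\mathcal E(z):=\sum_{\text{edges }ij}(z_i-z_j)^2\ \ge\ 4\|z-\bar z\mathbf 1\|^2\qquad(z\in\mathbb R^N),\tag{1}$$

where $\bar z$ is the mean of $z$. Bounded-degree expanders of every order can be constructed in polynomial time [15, Lemma 2.1]. They have a constant spectral gap by Cheeger's inequality, and repeating each edge a constant number of times gives (1).

We use four elementary facts.

- **(E1)** $\mathcal E(z)\ge2(z_i-z_j)^2$ for all $i,j$.
- **(E2)** If at least half of the entries of $z$ vanish, then $\mathcal E(z)\ge2\|z\|^2$.
- **(E3)** If $z=(w-c\mathbf 1)_+$, the derivative of $\mathcal E(w-tz)$ at $t=0$ is at most $-2\mathcal E(z)$.
- **(E4)** $\mathcal E((1-t)z+tc\mathbf 1)=(1-t)^2\mathcal E(z)$.

The first two follow from (1), using $N\bar z^2\le\|z\|^2/2$ for (E2). The third follows from $(w_i-w_j)(z_i-z_j)\ge(z_i-z_j)^2$, and the fourth is immediate.

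A *register* $x$ has one entry $x_u\in[0,9]$ for each occurrence $u$ of a literal in a clause. Let $s_i$ be the sum of the entries in clause $i$. In particular, $s_0\le9$. Two occurrences *conflict*, written $u\sim v$, if their literals are complementary. Define

$$Q(x)=\mathcal E(s)+\sum_{\{u,v\}:\,u\sim v}x_ux_v\ \ge0.\tag{2}$$

Call $x$ *solved* if $s=9\cdot\mathbf 1$ and $Q(x)=0$. The support of a solved register is a consistent set of literals meeting every clause. Conversely, a satisfying assignment gives a solved register by placing weight $9$ on one true literal in each clause.

The first lemma shows that a small reward at clause $0$ forces an exact solution.

**Lemma 4.** *Let $\varphi$ be satisfiable and let $0<\delta\le1/100$. Let $\Gamma$ be continuously differentiable on $[0,9]$, with $0<\Gamma'(a)\le4a$ for $a>0$. Then every local minimizer of $Q(x)-\delta\Gamma(s_0)$ over registers is solved.*

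*Proof.* Let $x$ be a local minimizer. Shrinking $x$ toward $0$ is feasible, so $2Q(x)\le\delta s_0\Gamma'(s_0)$, and hence

$$Q(x)\le2\delta s_0^2.\tag{3}$$

If $s_0=0$, then (E1) gives $x=0$. This is impossible, because small positive multiples of a solved register have lower value. Thus $s_0>0$, and (E1) and (3) give $s_i\ge s_0/2$ for every $i$. Choose a largest entry in each clause and call its occurrence *heavy*. Every heavy entry is at least $s_0/6$.

For $c>0$, put $z=(s-c\mathbf 1)_+$. By *trimming at level $c$* we mean multiplying the entries of each clause with $s_i>c$ by $1-tz_i/s_i$, for $t\in[0,1]$. This feasible motion replaces $s$ by $s-tz$ and increases no entry. By (E3),

$$\frac{dQ}{dt}\Big|_{t=0}\le-2\mathcal E(z).\tag{4}$$

For $c=9$ we have $z_0=0$, so the reward is unchanged. Local minimality gives $\mathcal E(z)=0$, and therefore $z=0$. Hence $s_i\le9$ for every $i$.

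Put $P_u=\sum_{v\sim u}x_v$. If $x_u>0$ and $u'$ is another occurrence in the same clause, then $x_{u'}<9$, so weight can be moved from $u$ to $u'$. This leaves $s$ unchanged, and first-order optimality gives

$$P_{u'}\ge P_u.\tag{5}$$

Suppose that $x_u>0$ and $P_u>0$ for some $u$. By (5), the heavy occurrence $u'$ in the clause of $u$ has $P_{u'}>0$. There is therefore an occurrence $v\sim u'$ with $x_v>0$, and $P_v\ge x_{u'}\ge s_0/6$. By (5) again, the heavy occurrence $v'$ in the clause of $v$ has $P_{v'}\ge s_0/6$. Then $Q(x)\ge x_{v'}P_{v'}\ge s_0^2/36$, contradicting (3). So the support of $x$ contains no conflict.

Finally, move $x$ linearly toward the register with entries $9x_u/s_i$, where $i$ is the clause of $u$. No conflict appears, and $s$ moves toward $9\cdot\mathbf 1$. By (E4) and the strict monotonicity of $\Gamma$, the objective strictly decreases unless $s=9\cdot\mathbf 1$. Hence $x$ is solved. ∎

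When $\varphi$ is far from satisfiable, a register must pay for all of its weight.

**Lemma 5.** *If every assignment violates at least $\gamma m$ clauses of $\varphi$, where $0<\gamma\le1$, then every register satisfies $\|s\|^2\le73\,Q(x)/\gamma$.*

*Proof.* Let $J=\{i:s_i<\bar s/2\}$. By (1), $\mathcal E(s)\ge|J|\bar s^2$. In each clause outside $J$, choose an occurrence with entry at least $\bar s/6$. Let $M$ be the number of conflicting pairs among the chosen occurrences.

Deleting $J$ and one clause from each such pair leaves a satisfiable formula. Therefore $|J|+M\ge\gamma m\ge\gamma N/2$, and

$$Q(x)\ge(|J|+M)\,\bar s^2/36\ge\gamma N\bar s^2/72.$$

The claim follows from $\|s\|^2\le N\bar s^2+\mathcal E(s)/4$. ∎

We now combine two registers.

*Proof of Proposition 3.* We use the PCP theorem in the following form [11; 16, Proposition 2.1.2]. For some constant $\gamma\in(0,1)$, any 3CNF formula can be transformed in polynomial time into a 3CNF formula $\varphi$ in which each variable occurs at most five times. If the input is satisfiable, so is $\varphi$. Otherwise, every assignment violates at least a fraction $\gamma$ of the clauses of $\varphi$. Fix $\delta=1/\lceil300/\gamma\rceil$.

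*Construction.* Take two registers $x^+,x^-$ for $\varphi$, with clause sums $s^+,s^-$. Add a *demand* $\rho\in[0,1]^N$ and a *switch* $\tau\in[-2,2]^N$. For $\mu\ge0$, define the penalty

$$\Phi(\mu,g)=g_+^2-(g-\mu)_+^2.$$

It is continuously differentiable, with

$$\partial_\mu\Phi=2(g-\mu)_+,\qquad\partial_g\Phi=2\min(g_+,\mu).\tag{6}$$

It vanishes if $\mu=0$ or $g\le0$. It is nondecreasing in $\mu$, and constant in $\mu$ once $\mu\ge g$.

For $\sigma=\pm$, put $\mu_i^\sigma=2+\sigma\tau_i$ and $g_i^\sigma=\rho_i-s_i^\sigma$. Note that $g_i^\sigma\le1$. Define

$$f=\sum_{\sigma=\pm}\Big[Q(x^\sigma)+\sum_{i=0}^m\Phi(\mu_i^\sigma,g_i^\sigma)\Big]+\mathcal E(\tau)+\mathcal E(\rho)-\delta\|\rho\|^2-\delta G,\tag{7}$$

where

$$G=\tau_0^2-4+\sum_{\sigma=\pm}\Big[(s_0^\sigma)^2+(s_0^\sigma+\sigma\tau_0-4)_+^2\Big].\tag{8}$$

The term $-\delta\|\rho\|^2$ is the extensive reward. The penalties charge a register for falling short of the demand, and at each clause the switch can release at most one register from this charge.

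As a function of $s_0^\sigma$, the quantity $G$ has derivative between $2s_0^\sigma$ and $4s_0^\sigma$. It can therefore serve as $\Gamma$ in Lemma 4. Fix a local minimizer of $f$.

*The unsatisfiable case.* Shrink $x^+$, $x^-$, and $\rho$ toward zero by a common factor. Write $S=\|s^+\|^2+\|s^-\|^2$. By (6), first-order optimality gives

$$W:=Q(x^+)+Q(x^-)+\mathcal E(\rho)+\sum_{\sigma,i}(g_i^\sigma)_+\min\big((g_i^\sigma)_+,\mu_i^\sigma\big)\ \le\ \delta\big(\|\rho\|^2+2S\big).$$

For each $i$, some sign $\sigma$ has $\mu_i^\sigma\ge2$. The corresponding summand equals $(g_i^\sigma)_+^2$, and $\rho_i^2\le2(g_i^\sigma)_+^2+2(s_i^\sigma)^2$. Hence $\|\rho\|^2\le2W+2S$. Lemma 5 gives $S\le73W/\gamma$, so

$$W\le\delta(2W+4S)\le\frac{294\,\delta}{\gamma}\,W.$$

Since $294\delta<\gamma$, we obtain $W=0$. Thus $x^+=x^-=0$ and $\rho=0$.

With these variables fixed, $f=\mathcal E(\tau)+\delta(4-\tau_0^2)$. Move $\tau$ toward $2\cdot\mathbf 1$ if $\tau_0\ge0$, and toward $-2\cdot\mathbf 1$ otherwise. By (E4), local minimality forces $\tau=\pm2\cdot\mathbf 1$. Every local minimizer therefore has $\rho=0$ and value $0$.

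*The satisfiable case.* We proceed in four steps.

*Step 1: each register is solved or has $s_0^\sigma\le2$.* Suppose that $s_0^\sigma>2$. Trim $x^\sigma$ at level $1$, with $z=(s^\sigma-\mathbf 1)_+$. The penalties do not change, because every clause sum that moves remains at least $1$. By (4) and first-order optimality,

$$\mathcal E(z)\le2\delta s_0^\sigma z_0\le4\delta z_0^2<2z_0^2.$$

By (E1), no entry of $z$ vanishes. Thus $s_i^\sigma>1$ for every $i$, and all penalties of this register vanish in a neighborhood of the point. Lemma 4 shows that $x^\sigma$ is solved.

It follows that, for an unsolved register, the term $(s_0^\sigma+\sigma\tau_0-4)_+^2$ vanishes for every $\tau_0\in[-2,2]$.

The function $f$ is invariant under $(x^+,x^-,\tau)\mapsto(x^-,x^+,-\tau)$. We may therefore assume that

$$\tau_i\le0\ \text{ for at least half of the indices } i.\tag{9}$$

*Step 2: $x^+$ is solved.* Suppose otherwise. By Step 1, $G-\tau_0^2$ is nonincreasing in $\tau_0$. Put $z=\tau_+$ and consider the motion $\tau-tz$. At $t=0$, the terms of $f$ change at the following rates.

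- The rate for $\mathcal E(\tau)$ is at most $-2\mathcal E(z)$, by (E3).
- The rate for the penalties of $x^+$ is at most $0$.
- The rate for the penalties of $x^-$ is at most $2\sum_i(\tau_i-1)_+z_i\le2\|z\|^2$, by (6).
- The rate for $-\delta G$ is at most $2\delta z_0^2$.

Local minimality gives $\mathcal E(z)\le(1+\delta)\|z\|^2$. But (9) and (E2) give $\mathcal E(z)\ge2\|z\|^2$. Hence $z=0$, so $\tau_i\le0$ for every $i$.

Now move $\tau$ linearly toward $-2\cdot\mathbf 1$. The penalties of $x^-$ stay constant, because $\mu_i^-\ge2$ throughout. The penalties of $x^+$ do not increase. The term $\mathcal E(\tau)$ strictly decreases unless $\tau$ is constant, and $G$ strictly increases unless $\tau_0=-2$.

Local minimality therefore forces $\tau=-2\cdot\mathbf 1$. Then every $\mu_i^+$ is zero, so the penalties of $x^+$ vanish identically in $x^+$. Lemma 4 shows that $x^+$ is solved, a contradiction.

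*Step 3: $x^-$ is solved.* Suppose otherwise. Since $s^+=9\cdot\mathbf 1$, the penalties of $x^+$ vanish for every $\tau$. By Step 1, the part of $G$ that depends on $\tau_0$ is $\tau_0^2+(5+\tau_0)^2$, which is strictly increasing on $[-2,2]$.

Move $\tau$ linearly toward $2\cdot\mathbf 1$. The penalties of $x^-$ do not increase, so by (E4) the value of $f$ strictly decreases unless $\tau=2\cdot\mathbf 1$. That possibility is excluded by (9).

*Step 4: the value.* With both registers solved, all penalties vanish, and

$$f=\mathcal E(\rho)-\delta\|\rho\|^2+\mathcal E(\tau)-3\delta\tau_0^2-208\delta.$$

Move $\rho$ toward $\mathbf 1$, and move $\tau$ as in the unsatisfiable case. Local minimality forces $\rho=\mathbf 1$ and $\tau=\pm2\cdot\mathbf 1$. Every local minimizer therefore has $\rho=\mathbf 1$ and value $-\delta(N+220)$.

*Conversion to a quadratic.* The nonquadratic terms of $f$ are multiples of $\ell_+^2$ for $4N+2$ affine functions $\ell$. Each involves at most five variables and satisfies $|\ell|\le31$ on the domain. The identity $\ell_+^2=\ell^2-(-\ell)_+^2$ lets us assume that all these multiples are negative. For each one, introduce a variable $r\in[0,31]$ and use

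$$-\ell_+^2=\min_{r\in[0,31]}(r^2-2r\ell).$$

Similar auxiliary variables evaluate truncated affine functions in Ref. [17].

The expression in $r$ is strictly convex, and its minimizer $r=\ell_+$ is continuous in the other variables. Hence every local minimizer of the resulting quadratic projects to a local minimizer of $f$ with the same value.

Rescale every interval to $[0,1]$ and multiply by $1/\delta$ to obtain $q$. It has integer coefficients and $d\le12N$ variables. Its coefficients and the number of monomials per variable are bounded, because the expander and the conflict graph have bounded degree. Let $R$ consist of the $N$ coordinates of $\rho$.

All local minimizers of $q$ have the same value, namely $0$ or $-(N+220)$ according to the case. A global minimizer exists by compactness, so all of them are global. ∎

## III. Reduction to VQA training

Let $q$ be any real quadratic on $[0,1]^d$. In the variables $c=\mathbf 1-2y$, write

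$$q(y)=B(c,c),\qquad B(c,c')=c^{\mathsf T}Ac'+b^{\mathsf T}(c+c')+a,$$

with $A$ symmetric. Take $k\ge2$ replicas of $d$ qubits, and let $Z^\alpha=(Z_1^\alpha,\dots,Z_d^\alpha)$ be the Pauli $Z$ operators of replica $\alpha$. For $\Lambda>\|A\|$, define the two-local observable

$$H_q=\sum_{\alpha<\beta}\Big[B(Z^\alpha,Z^\beta)+\Lambda\sum_{j=1}^d\big(I-X_j^\alpha X_j^\beta-Y_j^\alpha Y_j^\beta-Z_j^\alpha Z_j^\beta\big)\Big].\tag{10}$$

As in Ref. [5], put $T(\theta)=(1-\cos\theta)/2$, applied entrywise.

**Lemma 6.** *At every local minimizer of the training objective of $H_q$, the replica angles $\theta^1,\dots,\theta^k$ agree modulo $2\pi$. The point $y=T(\theta^1)$ is a local minimizer of $q$, and the energy is $\binom k2q(y)$. Furthermore,*

$$\lambda_{\min}(H_q)\ge\binom k2\min q-\frac k2(\max q-\min q).\tag{11}$$

*Proof.* A qubit with angle $\theta$ has Bloch vector $(0,-\sin\theta,\cos\theta)$. The objective is therefore $\sum_{\alpha<\beta}K(\theta^\alpha,\theta^\beta)$, where

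$$K(\theta,\theta')=B(\cos\theta,\cos\theta')+\Lambda\sum_j\big(1-\cos(\theta_j-\theta'_j)\big).$$

Put $h=\cos\theta-\cos\theta'$ and $\Omega=2\sum_j(1-\cos(\theta_j-\theta_j'))$. Since $\|h\|^2\le\Omega$,

$$2K(\theta,\theta')-K(\theta,\theta)-K(\theta',\theta')=\Lambda\Omega-h^{\mathsf T}Ah\ge(\Lambda-\|A\|)\,\Omega.\tag{12}$$

With all other replicas fixed, the objective is a constant plus a sum of sinusoids, one in each angle of replica $\alpha$. Every local minimizer of such a function is global. Thus overwriting $\theta^\alpha$ by $\theta^\beta$ cannot lower the energy, and neither can overwriting $\theta^\beta$ by $\theta^\alpha$. When these two inequalities are added, the terms involving other replicas cancel, leaving

$$2K(\theta^\alpha,\theta^\beta)\le K(\theta^\alpha,\theta^\alpha)+K(\theta^\beta,\theta^\beta).$$

By (12), the replicas agree modulo $2\pi$.

When all replicas have angles $\theta$, the objective equals $\binom k2q(T(\theta))$. The map $T:\mathbb R^d\to[0,1]^d$ is open, so $y$ is a local minimizer of $q$.

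For (11), observe that $I-XX-YY-ZZ=2(I-\mathrm{SWAP})\succeq0$. The remaining part of $H_q$ is diagonal. On a basis state with spins $z^1,\dots,z^k\in\{\pm1\}^d$ and average $c=k^{-1}\sum_\alpha z^\alpha$, its value is

$$\frac12\Big[k^2B(c,c)-\sum_\alpha B(z^\alpha,z^\alpha)\Big]\ge\frac12\big(k^2\min q-k\max q\big).$$

The right-hand side equals that of (11). ∎

Inequality (11) is an elementary instance of the accuracy of product states at high degree [18].

*Proof of Theorem 1.* Take $q$ from Proposition 3. The number $a$ and the entries of $A$ and $b$ are multiples of $1/8$. The absolute row sums of $A$ and the entries of $b$ are bounded. We can therefore fix integers $\Lambda$ and $L$, independent of the formula and of $\eta$, such that

$$\Lambda>\|A\|,\qquad\sum_l|A_{jl}|+|b_j|+3\Lambda\le L\quad\text{for all } j.$$

Set

$$H=\frac{H_q}{(k-1)L},\qquad n=kd,\qquad D=8(k-1)L.$$

This gives property 1.

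By Lemma 6 and Proposition 3, every local minimizer of $F$ has energy $(k/2L)\min q$. All local minimizers are therefore global. Their energy is $0$ in the unsatisfiable case and at most $-n/(24L)$ in the satisfiable case. This gives property 4 with $\varepsilon=1/(72L)$.

Each qubit lies in a $YY$ term whose coefficient has magnitude at least $1/D$. The corresponding partial derivative of $F$ contains $\cos\theta_j^\alpha\sin\theta_j^\beta$ with that coefficient. Orthogonality of trigonometric monomials gives variance at least $1/(4D^2)$, completing property 2.

Since $\max q-\min q\le C^2d$, inequality (11) gives

$$\min F-\lambda_{\min}(H)\le\frac{C^2n}{2(k-1)L}.$$

Property 3 follows by taking $k$ to be a sufficiently large constant.

Finally, parameters with local error at most $\varepsilon n$ have $F\le-2\varepsilon n$ in the satisfiable case, whereas $F\ge0$ everywhere in the unsatisfiable case. Evaluating $F$ then decides satisfiability. So does an estimate of the energy of a local minimizer within $\varepsilon n$. ∎

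The proof also gives a distance bound. At least $n/12$ specified angles of every local minimizer equal $0$ modulo $2\pi$ in one case and $\pi$ in the other. For each fixed $p\in[1,\infty)$, it is therefore NP-hard to come within $\ell_p$-distance $(\pi/2)(n/13)^{1/p}$ of a local minimizer.

The construction applies to the setting of Refs. [5,7] as well. Take $k=2$, share the angles between the replicas, and omit the exchange terms in (10). The observable is then diagonal and $F=q\circ T$. The extensive gap, the absence of traps, and the distance bound all persist, with $n$ counting parameters.

For Theorem 2 we again use two registers. The degree is now unrestricted, so the switch can consist of just two qubits.

*Proof of Theorem 2.* Fix a positive rational $\xi\le\eta/8$. Håstad [19] proved the following for systems of linear equations modulo $2$ with exactly three variables per equation. It is NP-hard to distinguish systems in which a fraction at least $1-\xi$ can be satisfied from those in which no assignment satisfies more than $1/2+\xi$.

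Let $V$ be the average of $-(-1)^bZ_iZ_jZ_l$ over the equations $w_i+w_j+w_l=b$. Its eigenvalue on an assignment is the violated fraction minus the satisfied fraction. Call an assignment *good* if this eigenvalue is at most $-1+2\xi$. In the first case a good assignment exists. In the second, $V\succeq-2\xi I$.

By the Cook–Levin construction, we can build a 3CNF formula $\varphi$ whose satisfying assignments project exactly onto the good assignments. For each $j$, add the clause $w_j\vee\neg w_j$, and let $u_j$ be its positive occurrence. The two occurrences in this clause conflict. In a solved register, the numbers $x_{u_j}/9$ are therefore Boolean, and they form a good assignment.

Rescale $Q(x)-s_0^2/100$ to the unit box, and apply (10) with $k=2$ and a polynomially bounded integer $\Lambda$. Take two disjoint copies $H^+,H^-$ of the resulting observable. Let $V^\pm$ be $V$ acting on the qubits $u_j$ of the first replica in copy $\pm$. With two further qubits, labeled $1$ and $2$, define

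$$H_0=\tfrac12(V^++V^-)+\tfrac14(Z_1+Z_2)(V^+-V^-).$$

Let $H_1$ be the traceless part of

$$H^++H^--Z_1Z_2+2(I-X_1X_2-Y_1Y_2-Z_1Z_2).$$

Choose $\kappa\le\xi$, the reciprocal of a polynomially bounded integer, such that $\kappa\|H_1\|\le\xi$. Set

$$H=\frac{H_0+\kappa H_1}{1+\xi}.$$

Each eigenvalue of the diagonal operator $H_0$ is a convex combination of two eigenvalues of $V$. Hence $H$ is traceless and four-local, with $\|H\|\le1$. In the second case, $H\succeq-3\xi I$, as required.

In the first case, fix a local minimizer, and let $e^\pm$ be the expectation of $V^\pm$ there. Freeze all angles except those of qubits $1$ and $2$. Up to an additive constant, $(1+\xi)F$ is then the objective of (10) with $d=1$, $k=2$, and $\Lambda=2\kappa$, for the quadratic

$$c\mapsto-\kappa c^2+\tfrac12(e^+-e^-)\,c,\qquad c\in[-1,1].$$

This function is strictly concave. By Lemma 6, both qubits have the same cosine $c\in\{\pm1\}$. By symmetry, assume that $c=1$. First-order optimality at this endpoint gives $e^+\le e^-+4\kappa$.

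With these two qubits fixed, the expectation of $H_0$ equals that of $V^+$. The angles of copy $-$ therefore locally minimize the objective of $H^-$ alone. Lemmas 4 and 6 show that they encode a solved register, so $e^-\le-1+2\xi$. Consequently,

$$F\le\frac{-1+2\xi+4\kappa+\xi}{1+\xi}\le-1+8\xi\le-1+\eta.$$

All coefficients have polynomially bounded numerators and denominators, so the hardness is strong. Parameters with local error at most $1-3\eta$ would have $F\le-2\eta$ in the first case and $F\ge-\eta$ in the second. Since $\eta$ is arbitrary, the last assertion follows. ∎

## IV. Concluding remarks

We have shown that, in the worst case, efficient training cannot match the energy density of a local minimum unless $\mathsf P=\mathsf{NP}$. This remains so for bounded two-local interactions when the landscape has no traps or barren plateau and the ansatz is accurate.

Two further strengthenings of Theorem 1 are impossible unless $\mathsf P=\mathsf{NP}$. First, the interactions cannot be confined to nearest neighbors on a lattice of fixed dimension. Cutting such a lattice into blocks of constant size achieves error $\varepsilon n$ in polynomial time for every fixed $\varepsilon$, as in Ref. [20].

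Second, the absence of traps cannot be made stable under all perturbations of inverse-polynomial strength. For inverse-polynomial $\xi$, cubic regularization [21] efficiently finds $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le\xi$ and $\nabla^2F(\hat\theta)\succeq-\xi I$. Single-qubit fields of strength at most $3\xi$ can add

$$-\sum_j\big[\partial_jF(\hat\theta)\sin(\theta_j-\hat\theta_j)+2\xi\cos(\theta_j-\hat\theta_j)\big]$$

to the objective, which makes $\hat\theta$ a strict local minimizer. If the perturbed landscape had no traps, we would have $F(\hat\theta)\le\min F+6\xi n$. The difficulty in our instances thus lies in nearly degenerate saddles at an extensive height above the minimum.

The constant $\varepsilon$ in Theorem 1 is small, and we have not tried to optimize it. It remains open to find the optimal local error for two-local observables, and to decide whether Theorem 2 holds for three-local ones.
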